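# How Many Target Transforms Must Be Tried? Validation Versus Retransformation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The transform applied to a regression target cannot be chosen optimally from the target distribution, and the usual remedy is to compare several candidates on a validation set. We determine how many candidates this remedy needs in the worst case. We assume a positive continuous target density on a compact interval and an idealized learner with Gaussian error, scaled so that raw targets have excess risk about $r$. For every $k\ge1$ and small $r$, we construct nearly deterministic joint laws, each having a transform with $k$ bounded derivatives, no retransformation bias and almost optimal resolution. Yet any list of $\exp(c\,r^{-1/(2k)})$ candidates fails, on one of these laws, to improve on raw targets by more than a prescribed small fraction. This holds with perfect validation, with any recalibration of the model's output, and when the conditional mean and variance are known. The exponent is sharp whenever transforms can improve resolution at all. Concavity changes the answer. One finite list competes, for all small $r$, with every concave transform obeying a given bound on its inverse slope and first three derivatives. With only two derivatives bounded, by a large constant, a list of uniformly bi-Lipschitz candidates needs size $\exp(\Theta(r^{-1/4}))$, provided concave transforms can improve resolution.

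## 1 Introduction

Training on a transformed target can lower the error on the original scale, because the transform moves the model's precision to where the targets lie. It can also raise the error, because inverting a conditional mean introduces a bias. Anonymous (2027) call these effects *resolution* and *retransformation bias* and study them for an idealized learner. They prove that no map from the target density to a transform is asymptotically optimal for all joint laws. In their experiments, the best selector is validation over a few dozen candidates.

Their theorem does not limit validation. Its proof uses two joint laws, one favoring the transform of best resolution and one favoring the identity, and a list can contain both. This leaves open whether some short list always contains a nearly optimal transform.

In this work, we extend the impossibility from one candidate to exponentially many, for Gaussian learning error, and find where it stops. Let $r$ be the size of the learning error. A procedure may inspect $n$ labelled examples, propose $N$ candidates, and have the best one selected and recalibrated by an oracle. Unless
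$$nr+\log N\gtrsim r^{-1/(2k)},$$
there is a law on which it very probably gains almost nothing over raw targets. On the same law, a transform with $k$ bounded derivatives achieves almost the full gain in resolution. Conversely, $\log N=O(r^{-1/(2k)})$ suffices to compete with all such transforms whose slope is bounded below.

The reason is that the bias need not penalize curvature as such. The transforms that are unbiased for a given law lie in a linear space containing the affine functions. We build laws for which this space has exactly one more direction, spanned by a hidden transform. A candidate must then either be nearly affine or reproduce that direction to precision $\sqrt r$. Smooth concave transforms cannot be hidden in this way, because removing some of their curvature can only shrink their Jensen gap.

## 2 Related Work

**Choosing a target transform.** Nuyts & Davis (2025) pose the selection problem and study it empirically. The closest result to ours is Theorem 3 of Anonymous (2027), from whom we take the learner and its two normalizations. That theorem allows non-Gaussian error, but it treats one candidate, plain inversion and no information beyond the marginal. Zhao et al. (2026) also show that only affine transforms are unbiased for all conditional laws. Balcan et al. (2021) study the sample complexity of learning a portfolio of given size, whereas we ask how large it must be.

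**Retransformation and learned transforms.** Smearing (Duan, 1983) replaces the inverse transform by another function of the model's output, so our main lower bound covers it. The bound also covers transforms fitted to labelled data (Box & Cox, 1964; Breiman & Friedman, 1985). It does not cover corrections that use a second function of the covariates (Yu et al., 2025; Zhao et al., 2026). When a power transform yields a linear model, Carroll & Ruppert (1981) find that estimating the power costs little in prediction.

**Coding and metric entropy.** The resolution term goes back to Bennett (1948) and Panter & Dite (1951). With deterministic targets the learner is a zero-delay analog code (Akyol et al., 2014), and our entropy inequality is Shannon's lower bound (Cover & Thomas, 2006). Hypercubes of bumps and Fano's method are standard (Tsybakov, 2009), as are the covering numbers we use (Kolmogorov & Tikhomirov, 1959; Bronshtein, 1976). Our contribution to the lower bounds is the construction of laws on which a fixed relative improvement over raw targets forces a candidate to reveal much of the hypercube vertex.

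## 3 Menus of Transforms

**Setup.** The target $Y$ has a continuous density $q>0$ on $[0,1]$. Every joint law $P$ of $(X,Y)$ below has this marginal. Write $\mu(x)=\mathbb E[Y\mid x]$, $v(x)=\mathrm{Var}(Y\mid x)$ and $m_h(x)=\mathbb E[h(Y)\mid x]$. The scale of a function $h$ is measured in one of two ways:
$$\text{A1: }\ \|h\|_*=\sup h-\inf h,\qquad\quad \text{A2: }\ \|h\|_*=\big(\mathrm{Var}\,h(Y)/\mathrm{Var}\,Y\big)^{1/2}.$$
All results hold under both unless stated otherwise.

**Definition 1 (Idealized learner).** *Trained on $h(Y)$, the learner outputs $\hat s=m_h(X)+\sigma\|h\|_*Z$, where $\sigma=\sqrt r$ and $Z\sim N(0,1)$ is independent of $(X,Y)$.*

Up to a constant factor in $r$, this is the Gaussian case of the learner of Anonymous (2027) under their assumptions A1 and A2.

A *transform* is a continuous, strictly increasing $h$ with $h(0)=0$ and $h(1)=1$. Its inverse is clipped to $[0,1]$. A *candidate* is any Borel function with $0<\|h\|_*<\infty$, monotone or not. The excess risk of a transform and the *recalibrated* excess risk of a candidate are
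$$R(h,P)=\mathbb E\big(h^{-1}(\hat s)-\mu(X)\big)^2,\qquad R^\circ(h,P)=\inf_g\mathbb E\big(g(\hat s)-\mu(X)\big)^2 .$$
The infimum is over Borel functions, so $g$ may depend on $P$. We have $R^\circ\le R$, and the identity has $R\le r$ on every law.

**Resolution.** Let $G[h]=\|h\|_*^2\int q/h'^2$, and let $G^\star$ be its infimum over smooth transforms with $h'>0$. The identity has $G=1$. Under A1, $G^\star=(\int q^{1/3})^3$ by the cube-root law. This is below $1$ unless $q$ is uniform, and it can be arbitrarily small. Under A2, $G^\star<1$ for every $C^1$ density (Anonymous, 2027, Lemma 1).

**Classes.** For an integer $k\ge1$ and $B\ge1$, let $\mathcal H_k(B)$ be the $C^k$ transforms with $h'\ge1/B$ and $|h^{(j)}|\le B$ for $1\le j\le k$. Let $\mathcal C_k(B)$ be its concave members.

**Definition 2 (Competitive menu).** *A menu $\mathcal M$ is a finite set of transforms, which may depend on $q$ and $r$. It is $\varepsilon$-competitive with a class $\mathcal F$ if, for every $P$,*
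$$\min_{h\in\mathcal M}R(h,P)\le\inf_{h\in\mathcal F}R(h,P)+\varepsilon r .$$

The minimum models validation with unlimited data. Throughout, $\varepsilon\in(0,1)$ is fixed.

**Table 1:** Size of the smallest $\varepsilon$-competitive menu as $r\to0$. The lower bounds require $B$ large and $3\varepsilon<1-G^\star$. In the third row, $G^\star$ is replaced by its concave analogue $G^\star_\cap$ (Section 5), and menus lie in $\mathcal H_1(B')$ for a fixed $B'\ge B$.

| Class | Logarithm of menu size | Theorems |
|---|---|---|
| $\mathcal H_k(B)$, $k\ge1$ | $\Theta(r^{-1/(2k)})$ | 1, 2 |
| All transforms, under A1 | $\Omega(r^{-1/2})$ and $O(r^{-1/2}\log^2(1/r))$ | 1, 2 |
| $\mathcal C_k(B)$, $k=1,2$ | $\Theta(r^{-1/4})$ | 2, 3 |
| $\mathcal C_k(B)$, $k\ge3$ | $O(1)$ | 3 |

## 4 No Short Menu Beats Raw Targets in the Worst Case

**Theorem 1 (Lower bound).** *Fix $q$, $\varepsilon$ and integers $k\ge1$, $p\ge2$. There are $B,c,r_0>0$ such that for every $r<r_0$ there is a finite family $\mathcal P$ of joint laws with the following properties.*

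*(i) The laws share the distribution of $X$ and the conditional moments $\mathbb E[Y^j\mid x]$, $j\le p$. Moreover $v\le\varepsilon$, and $v(X)=0$ with probability at least $1-\varepsilon$.*

*(ii) For each $P\in\mathcal P$, some $\varphi\in\mathcal H_k(B)$ has no retransformation bias and satisfies $R(\varphi,P)\le(G^\star+\varepsilon)r$.*

*(iii) Let a possibly randomized procedure know $\mathcal P$, observe $n\ge0$ independent pairs from $P$, and output at most $N$ candidates. If*
$$nr+\log N\le c\,r^{-1/(2k)},$$
*then for some $P\in\mathcal P$, with probability at least $1-\varepsilon$, every output $h$ has $R^\circ(h,P)\ge(1-\varepsilon)r$.*

The level $r$ in (iii) cannot be raised, since the identity achieves it.

*Proof sketch.* The hidden transform $\varphi$ has nearly optimal resolution and is slightly S-shaped on one short interval. A noisy covariate is a triple $(t,u,\theta)$. Its conditional law has an atom of mass $\theta$ at $u$, and a density on the short interval that restores $\mathbb E[Y\mid x]=t$ and $\mathbb E[\varphi(Y)\mid x]=\varphi(t)$. For another function $h$, the atom shifts the output by $\theta e(u)$, where $e$ is the residual of $h$ from the span of $1,y,\varphi$. Since $\theta$ is random, no recalibration can undo this shift. Hence a good candidate has $e=O(\sigma)$ at most points. If its coefficient on $\varphi$ is small, it is nearly affine and gains nothing. Otherwise it determines $\varphi$ to precision $O(\sigma)$ at most points, which takes order $\sigma^{-1/k}$ bits. Appendix A gives the full proof.

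The hard law can also be held fixed as the learning error vanishes.

**Corollary 1 (One law).** *Let $r_i\to0$, and let $\mathcal M_i$ be finite sets of candidates with $\log|\mathcal M_i|=o(r_i^{-1/(2k)})$. With $B$ as in Theorem 1, there are one law $P$ and one $\varphi\in\mathcal H_k(B)$ such that, at $r=r_i$ for infinitely many $i$,*
$$R(\varphi,P)\le(G^\star+\varepsilon)r_i\qquad\text{and}\qquad\min_{h\in\mathcal M_i}R^\circ(h,P)\ge(1-\varepsilon)r_i .$$

## 5 When Is a Menu Large Enough?

**Theorem 2 (Upper bounds).** *Fix $q$, $\varepsilon$, $k$ and $B$. For small $r$ there is an $\varepsilon$-competitive menu with*

*(i) $\log|\mathcal M|=O(r^{-1/(2k)})$ for $\mathcal H_k(B)$;*

*(ii) $\log|\mathcal M|=O(r^{-1/4})$ for $\mathcal C_1(B)$;*

*(iii) $\log|\mathcal M|=O(r^{-1/2}\log^2(1/r))$ for the class of all transforms, under A1.*

*In (i) and (ii) the menu lies in the class.*

The menu in (i) is an exhaustive grid at precision $\sqrt r$. Theorem 1 says that, when $G^\star<1$, nothing essentially smaller works.

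**Concave transforms.** Let $G^\star_\cap$ be the infimum of $G$ over smooth concave transforms with $h'>0$. Under A1 it equals $G^\star$ when $q$ is nonincreasing.

**Theorem 3 (A dichotomy).** *Fix $q$ and $\varepsilon$.*

*(i) For every $B$ there is a menu in $\mathcal C_2(2B)$, independent of $r$, that is $\varepsilon$-competitive with $\mathcal C_3(B)$ for all small $r$.*

*(ii) There is $B$, and for every $B'$ there are $c,C,r_0>0$, such that the following holds for $r<r_0$. For every menu $\mathcal M\subset\mathcal H_1(B')$ with $\log|\mathcal M|\le c\,r^{-1/4}$, some law $P$ with $v\le C\sqrt r$ satisfies*
$$\min_{h\in\mathcal M}R(h,P)\ge(1-\varepsilon)r,\qquad\inf_{h\in\mathcal C_2(B)}R(h,P)\le(G^\star_\cap+\varepsilon)r .$$

A Lipschitz second derivative can be rounded toward zero on a fixed grid, which gives (i). A merely bounded one can be concentrated on many narrow cells where noise is rare, and a menu must guess where they are. The laws in (ii) have noise of variance of order $\sqrt r$, the regime in which Anonymous (2027) find bias and resolution comparable.

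## 6 Implications for Choosing a Transform

**Continuous families.** Consider a family in $\mathcal H_1(B')$ that depends on a parameter in $[0,1]^d$ and is Lipschitz in it for the supremum norm. It has a net at scale $c\varepsilon\sqrt r$ with $O(r^{-d/2})$ members. By Theorem 1 and inequality (5) below, for small $r$ there is a law in $\mathcal P$ on which every member has $R\ge(1-2\varepsilon)r$. Tuning the parameter exactly does not help.

**Adaptive search.** A deterministic search that tries $T$ candidates and reads $b$ bits of feedback from each can reach at most $T2^{bT}$ candidates. Theorem 1 therefore applies whenever $bT+\log T\le c\,r^{-1/(2k)}$.

**Learned transforms.** With $N=1$, Theorem 1 shows that fitting a useful transform directly to labelled pairs needs at least order $r^{-1-1/(2k)}$ of them, even when $\mu$ and $v$ are given.

**What a fixed grid does achieve.** On a compact positive range, normalized Box–Cox transforms with powers in a compact subset of $(-\infty,1]$ lie in some $\mathcal C_3(B)$. By Theorem 3(i), one finite menu competes with this whole class on every law once $r$ is small.

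## 7 Discussion

**Scope.** The results concern the worst case for an idealized learner with one scalar output and Gaussian error. They do not conflict with the empirical success of validation. The constants are not optimized, and $c$ in Theorem 1 deteriorates quickly as $\varepsilon\to0$. The conditional noise in that theorem is small but does not vanish with $r$. Theorem 3(ii) is narrower than Theorem 1, since it covers only bi-Lipschitz candidates with plain inversion.

**Open questions.** We prove matching upper bounds for the number of candidates, but not for the sample size or the length of an adaptive search. The logarithmic gap in Table 1 remains, as does the upper bound for all transforms under A2. Methods that combine several trained models are outside our lower bounds.

## 8 Conclusion

For the Gaussian idealized learner, whenever transforms can improve resolution, the impossibility of choosing a transform from the target distribution extends to exponentially large menus. Against transforms with $k$ derivatives bounded by a large constant, it ends at size $\exp(\Theta(r^{-1/(2k)}))$, the size of an exhaustive grid. Concavity together with a bounded third derivative reduces this to a constant, and neither condition does so alone.

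## References

E. Akyol, K. Viswanatha, K. Rose, and T. Ramstad. On zero-delay source-channel coding. *IEEE Transactions on Information Theory*, 2014. arXiv:1302.3660.

Anonymous. What determines the optimal target transform? Resolution versus retransformation bias. Under review at ICLR, 2027.

M.-F. Balcan, T. Sandholm, and E. Vitercik. Generalization in portfolio-based algorithm selection. *AAAI*, 2021. arXiv:2012.13315.

W. R. Bennett. Spectra of quantized signals. *Bell System Technical Journal*, 27:446–472, 1948.

G. E. P. Box and D. R. Cox. An analysis of transformations. *Journal of the Royal Statistical Society B*, 26:211–243, 1964.

L. Breiman and J. H. Friedman. Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association*, 80:580–598, 1985.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

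R. J. Carroll and D. Ruppert. On prediction and the power transformation family. *Biometrika*, 68:609–615, 1981.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

N. Duan. Smearing estimate: a nonparametric retransformation method. *Journal of the American Statistical Association*, 78:605–610, 1983.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

L. Nuyts and J. Davis. The when and how of target variable transformations. *Intelligent Data Analysis*, 2025. arXiv:2504.20821.

P. F. Panter and W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE*, 39:44–48, 1951.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Yu et al. TranSUN: A preemptive paradigm to eradicate retransformation bias intrinsically from regression models in recommender systems. arXiv:2505.13881, 2025.

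M. Zhao et al. PIT-SUN: A deployable empirical marginal transform framework with expectation-consistent recovery for regression in recommender systems. arXiv:2607.08202, 2026.

## A Proofs

We take $\sigma\le1$. Constants $C$ may change between occurrences. They depend only on quantities already fixed, and never on $r$ or on the particular law or candidate.

The scale $\|\cdot\|_*$ is a seminorm bounded by $C\|\cdot\|_\infty$, and it lies in $[1/B,B]$ on $\mathcal H_1(B)$. The risk $R^\circ$ is unchanged by increasing affine maps of $h$. Call $h$ *normalized* if $\|h\|_*=1$ and $\mathbb Eh(Y)=0$. In that case $\mathbb Eh(Y)^2\le1$, so $\int h^2\le1/\min q$.

Write $H$ for differential entropy. Shannon's lower bound states that, for every $g$ and when the entropies are finite,
$$\tfrac12\log\big(2\pi e\,\mathbb E(g(S)-T)^2\big)\ \ge\ H(T\mid S)=H(T)+H(S\mid T)-H(S).\tag{1}$$

**Lemma 1 (Nearly affine candidates).** *There is $\eta_0=\eta_0(q,\varepsilon)>0$ with the following property. Suppose the part of $P$ on which $v(X)=0$ contributes at least $(1-\varepsilon/2)q$ to the density of $Y$. If $\sigma\le\eta_0$ and a normalized $h$ is within $\eta_0$ of an affine function in $L^1[0,1]$, then $R^\circ(h,P)\ge(1-\varepsilon)r$.*

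*Proof.* It suffices to show that $\mathbb E(g(h(Y)+\sigma Z)-Y)^2\ge(1-\varepsilon/2)r$ for $Y\sim q$ and all $g$. Suppose this fails along a sequence $(h_i,\sigma_i)$ in which $\sigma_i$ and the distance to the affine functions tend to zero.

The $h_i$ are bounded in $L^2$, so along a subsequence $h_i\to a+by$ in $L^1$ and almost everywhere. Then $|b|\le1$, by the bound on the oscillation under A1 and by Fatou's lemma under A2. The variables $S_i=h_i(Y)+\sigma_iZ$ are bounded in $L^2$ and converge almost surely to $a+bY$.

For any $\gamma>0$ there is a density $\chi$, with $\log\chi$ continuous and of linear growth, such that $-\mathbb E\log\chi(a+bY)\le H(Y)+\gamma$. If $b\ne0$, extend the density of $a+bY$ continuously by exponential tails of mass $\gamma$ and renormalize. If $b=0$, take a narrow Laplace density at $a$. Gibbs' inequality and uniform integrability give
$$H(S_i)\le-\mathbb E\log\chi(S_i)\to-\mathbb E\log\chi(a+bY).$$
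Hence $\limsup H(S_i)\le H(Y)$. By (1), the squared error is at least $\sigma_i^2e^{2H(Y)-2H(S_i)}\ge(1-o(1))\sigma_i^2$, a contradiction. □

**Lemma 2 (Resolution).** *Fix a smooth transform $f$ with $f'>0$. There is $C_f$ such that the following holds for $\sigma\le\delta\le\frac12\min f'$. If $\varphi$ is a $C^1$ transform with $\|\varphi'-f'\|_\infty\le\delta$, and $\Pr(v(X)>0)\le\delta$, then*
$$\mathbb E\big(\varphi^{-1}(\varphi(\mu)+\sigma\|\varphi\|_*Z)-\mu\big)^2\le(G[f]+C_f\delta)\,r .$$

*Proof.* By the mean value theorem, the absolute error is at most $\sigma\|\varphi\|_*|Z|/\varphi'(\zeta)$ for some $\zeta$ with $|\zeta-\mu|\le C\sigma|Z|$. We have $1/\varphi'(\zeta)\le1/f'(\mu)+C(\delta+\sigma|Z|)$ and $\|\varphi\|_*\le\|f\|_*+C\delta$. Since $\mu(X)=Y$ outside an event of probability $\delta$, also $\mathbb Ef'(\mu)^{-2}\le\int q/f'^2+C\delta$. Square and take expectations. □

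### Theorem 1

**Step 1: a base transform.** Let $t_0=1/4$ and $I=[t_0-\ell,t_0+\ell]$. For small $\ell$ there is a smooth transform $f$ with $f'>0$, $G[f]<G^\star+\varepsilon/2$ and
$$f(y)=c_0+c_1(y-t_0)+\ell^2\sin\big((y-t_0)/\ell\big)\qquad\text{on }I.$$
To obtain it, start from a smooth transform with $G<G^\star+\varepsilon/4$, and let $c_0,c_1$ be its value and slope at $t_0$. Splice in the displayed function with a cutoff at scale $\ell$. The derivative changes by $O(\ell)$. Fix such an $\ell<1/16$ with $4\ell^2\le\varepsilon/2$.

The average of $f$ over $I$ is $f(t_0)$. The functions $1,y,\dots,y^p,f$ are linearly independent in $L^2(I)$, so they have a dual basis in their span. Let $b_0,b_1,b_2$ be the elements dual to $1,y,f$. They are bounded, and $b_2$ is orthogonal to all polynomials of degree at most $p$.

Fix $\delta\le\frac12\min f'$ with $C_f\delta\le\varepsilon/2$. Call a $C^k$ transform $\varphi$ a *key* if
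$$\varphi=f\text{ on }[0,\tfrac12],\qquad\textstyle\int\varphi=\int f,\qquad\|(\varphi-f)^{(j)}\|_\infty\le\delta\quad(1\le j\le k).$$
All keys lie in one class $\mathcal H_k(B)$.

**Step 2: the law of a key.** For $x=(t,u,\theta)$ in the box $[t_0-\theta_0,t_0+\theta_0]\times[0,1]\times[0,\theta_0]$, let $\nu_x$ consist of an atom of mass $\theta$ at $u$ and the following density on $I$:
$$\rho_x^\varphi=\frac1{2\ell}+(t-t_0)b_1+\big(f(t)-f(t_0)\big)b_2-\theta\big(b_0+ub_1+\varphi(u)b_2\big).$$
Fix $\theta_0\le\min(\ell,\varepsilon/2)$ so small that $1/(4\ell)\le\rho_x^\varphi\le1/\ell$ on $I$ for all $x$ and all keys.

For $h$ integrable on $I$, put $a_i=\int_Ihb_i$. These numbers do not depend on the key. Then
$$\int h\,d\nu_x=F_h(t)+\theta\,e(u),\qquad e(u)=h(u)-a_0-a_1u-a_2\varphi(u),\tag{2}$$
where $F_h(t)=\frac1{2\ell}\int_Ih+(t-t_0)a_1+(f(t)-f(t_0))a_2$.

For $h=1,y,\varphi$ we get $e=0$ and $F_h(t)=1,t,\varphi(t)$ respectively. So $\nu_x$ is a probability measure with mean $t$, and $\int\varphi\,d\nu_x=\varphi(t)$. Its variance is at most $\theta_0+4\ell^2\le\varepsilon$. For $h=y^j$ with $j\le p$ we have $a_2=0$, so the first $p$ moments do not depend on the key.

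The average of $\nu_x$ over the box has a bounded density $q_1$. It does not depend on the key, because $\int\varphi=\int f$. Fix $0<\alpha\le\min(\delta,\varepsilon)$ with $\alpha q_1\le\varepsilon q/2$. Define $P_\varphi$, with covariates in the disjoint union of the box and $[0,1]$, as follows.

- With probability $\alpha$, $X=(T,U,\Theta)$ is uniform on the box and $Y\sim\nu_X$.
- Otherwise, $X=Y$ has density $(q-\alpha q_1)/(1-\alpha)$.

The marginal of $Y$ is $q$, and these laws satisfy (i). Since $m_\varphi=\varphi(\mu)$, Lemma 2 gives (ii) for $\sigma\le\delta$.

**Step 3: a good candidate determines the key.** Say that $h$ *wins on* $\varphi$ if $R^\circ(h,P_\varphi)<(1-\varepsilon)r$. Let a normalized $h$ win on $\varphi$. By Cauchy–Schwarz, $|a_i|$, $\|F_h\|_\infty$ and $\|e\|_2$ are at most $C$.

Condition on $X$ lying in the box. By (2), $\hat s=F_h(T)+\Theta e(U)+\sigma Z$. Its second moment is bounded, so $H(\hat s)\le C$. The entropy of an independent sum is at least that of either term, so
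$$H(\hat s\mid T)\ge H(\hat s\mid T,U)\ge\mathbb E\log\max\big(\sigma,\theta_0|e(U)|\big).$$
Since $h$ wins, some $g$ has $\mathbb E(g(\hat s)-T)^2\le r/\alpha$. Also $H(T)=\log(2\theta_0)$. Thus (1) gives a constant $C_1$ with
$$\int_0^1\log^+\big(\theta_0|e(u)|/\sigma\big)\,du\le C_1 .$$
For any $\eta>0$, put $L=\exp(C_1/\eta)/\theta_0$. Markov's inequality gives
$$|e|\le L\sigma\quad\text{outside a set of measure at most }\eta.\tag{3}$$
Using Cauchy–Schwarz on the exceptional set,
$$\|h-a_0-a_1y\|_1\le|a_2|+L\sigma+C\sqrt\eta .$$
Fix $\eta\le1/64$ with $C\sqrt\eta\le\eta_0/3$, and take $\sigma\le\eta_0/(3L)$. Lemma 1 then forces $|a_2|>\eta_0/3$.

Suppose $h$ wins on two keys $\varphi,\tilde\varphi$. The two residuals differ by $a_2(\varphi-\tilde\varphi)$. With $\Lambda=6L/\eta_0$, (3) yields
$$|\varphi-\tilde\varphi|\le\Lambda\sigma\quad\text{outside a set of measure at most }1/32.\tag{4}$$

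**Step 4: many keys.** Take a smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on an interval of length $1/4$. For $\xi\in\{\pm1\}^M$ put
$$W_\xi(y)=\Lambda\sigma\sum_{j=1}^M\xi_j\,\psi\big(2M(y-\tfrac12)-j+1\big).$$
Its derivatives of order at most $k$ are bounded by $C_\psi\Lambda\sigma M^k$. Take $M=\lfloor(\delta/(C_\psi\Lambda\sigma))^{1/k}\rfloor$, which is of order $r^{-1/(2k)}$. Then every $\varphi_\xi=f+W_\xi$ is a key. Let $\mathcal P=\{P_{\varphi_\xi}\}$.

Each coordinate in which two sign vectors differ contributes a set of measure $1/(8M)$ on which their keys differ by $2\Lambda\sigma$. By (4), the vectors on which one candidate wins are within Hamming distance $M/4$ of each other. By Hoeffding's inequality, they make up at most a fraction $e^{-M/8}$ of the cube.

**Step 5: information.** The laws $P_{\varphi_\xi}$ and $P_f$ have the same covariate law and the same conditional atoms. Their conditional densities on $I$ are bounded below and differ by at most $C\sigma$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives $\mathrm{KL}(P_{\varphi_\xi}\|P_f)\le Cr$. So for uniform $\xi$, the mutual information between $\xi$ and the output list is at most $Cnr$.

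Let $\beta$ be the probability that some listed candidate wins on $\varphi_\xi$. If the list were independent of $\xi$, this probability would be at most $Ne^{-M/8}$. Data processing, applied to the indicator of this event, gives
$$\beta\,(M/8-\log N)\le Cnr+\log2 .$$
For small $c$ and $r_0$, the hypothesis of (iii) implies $\beta\le\varepsilon$. The winning probability is then at most $\varepsilon$ for some $\xi$. □

### Corollary 1

Choose integers $M_i\ge16\log|\mathcal M_i|$ with $M_i\to\infty$ and $\sigma_iM_i^k\to0$. Pass to a subsequence with $r_i<r_0$,
$$\textstyle\sum_iC_\psi\Lambda\sigma_iM_i^k\le\delta\qquad\text{and}\qquad\sum_ie^{-M_i/16}<1.$$
Build $W^{(i)}$ as in Step 4 from $\sigma_i$, $M_i$ and independent uniform signs. The series $\varphi=f+\sum_iW^{(i)}$ converges in $C^k$ and is a key, so Step 2 bounds its risk.

Condition on all signs outside level $i$. Since (4) holds for arbitrary keys, each member of $\mathcal M_i$ wins at $r=r_i$ with probability at most $e^{-M_i/8}$. By a union bound, with positive probability no member of any $\mathcal M_i$ in the subsequence wins. Take $P=P_\varphi$ for such a key. □

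### Theorem 2

**(i), (ii).** Let $h,\tilde h\in\mathcal H_1(B)$ and $\gamma=\|h-\tilde h\|_\infty$. Their clipped inverses are $B$-Lipschitz and differ by at most $B\gamma$. The learner's outputs differ by at most $(1+C|Z|)\gamma$. Hence
$$\Big|\sqrt{R(h,P)}-\sqrt{R(\tilde h,P)}\Big|\le C\|h-\tilde h\|_\infty.\tag{5}$$
Take a $\gamma$-net inside the class with $\gamma=\varepsilon\sigma/(3C)$, and add the identity. If $R(h,P)\ge r$, the identity is at least as good as $h$. Otherwise (5) gives a net point with risk at most $R(h,P)+\varepsilon r$.

In the supremum norm on $[0,1]$, bounded subsets of $C^k$ have $\gamma$-nets of logarithmic size $O(\gamma^{-1/k})$ (Kolmogorov & Tikhomirov, 1959). For uniformly bounded, uniformly Lipschitz concave functions the bound is $O(\gamma^{-1/2})$ (Bronshtein, 1976). This gives the stated sizes.

**(iii).** Let $K=\lceil\sigma^{-1}\log(1/\sigma)\rceil$ and $Q=K^7$. For each sequence $0=\tilde y_0<\dots<\tilde y_K=1$ of multiples of $1/Q$, include one smooth transform with $\tilde h(\tilde y_j)=j/K$. Add the identity. The menu has at most $Q^K+1$ members, as required.

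Given a transform $h$, put $y_j=h^{-1}(j/K)$ and $\tilde y_j=(\lfloor(Q-K)y_j\rfloor+j)/Q$. This sequence is admissible, and $|\tilde y_j-y_j|\le2K^{-6}$. By monotonicity, for all real $z$,
$$h^{-1}(z-1/K)-2K^{-6}\le\tilde h^{-1}(z)\le h^{-1}(z+1/K)+2K^{-6}.$$
Also $|h-\tilde h|\le1/K$ except between some $y_j$ and $\tilde y_j$, a set of measure at most $2K^{-5}$. By Markov's inequality, $|m_h(X)-m_{\tilde h}(X)|\le2/K$ except with probability $O(K^{-4})=o(r)$.

Write $\hat y(z)=h^{-1}(m_h(X)+\sigma z)$ and $\tau=3/(K\sigma)\le3/\log(1/\sigma)$. All errors are at most $1$, so
$$R(\tilde h,P)\le\mathbb E\big(\hat y(Z+\tau)-\mu\big)_+^2+\mathbb E\big(\mu-\hat y(Z-\tau)\big)_+^2+o(r).$$
On $|z|\le3\sqrt{\log(1/\sigma)}$, the densities of $Z\pm\tau$ are at most $e^{\tau|z|}=1+o(1)$ times that of $Z$. Their mass elsewhere is $o(r)$. Thus $R(\tilde h,P)\le(1+o(1))R(h,P)+o(r)$, uniformly in $h$ and $P$. The identity again covers the case $R(h,P)\ge r$. □

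### Theorem 3(i)

**Step 1: a uniform expansion.** Write $\beta_h=\mu-h^{-1}(m_h)$. We claim that, uniformly over $h\in\mathcal H_2(2B)$ and $P$,
$$R(h,P)=(1+o(1))\Big(\mathbb E\beta_h^2+r\|h\|_*^2\,\mathbb Eh'(\mu)^{-2}\Big).\tag{6}$$
The prediction error equals $-\beta_h+\sigma\|h\|_*Z/h'(\mu)$ plus a remainder. If $\hat s\in[0,1]$, Taylor's theorem bounds the remainder by $C(\sigma^2Z^2+\sigma|Z||\beta_h|)$. If $\hat s$ is clipped, the remainder is at most $C\sigma|Z|$.

The conditional Markov inequality gives $\Pr(m_h\le z)\le2\Pr(h(Y)\le2z)\le Cz$, and likewise for $1-m_h$. So given $Z$, clipping has probability at most $C\sigma|Z|$. The remainder therefore has $L^2$ norm at most $C(\sigma^{3/2}+\sigma\|\beta_h\|_2)$. The two main terms are orthogonal, and the second has norm at least $\sigma/(4B^2)$. This proves (6).

**Step 2: rounding the curvature.** Fix a small $\gamma$ and a finite smooth partition of unity $(\chi_j)$ on $[0,1]$ with supports of diameter at most $\gamma$. For $h\in\mathcal C_3(B)$, let $c_j$ be the minimum of $-h''$ on the support of $\chi_j$, rounded down to a multiple of $\gamma$. Define $\tilde h$ by $\tilde h''=-\sum_jc_j\chi_j$, $\tilde h(0)=0$ and $\tilde h(1)=1$. Only finitely many functions arise, and
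$$0\le-\tilde h''\le-h''\le-\tilde h''+(B+1)\gamma .$$
Since $\tilde h'-h'$ has integral zero, $\|\tilde h'-h'\|_\infty\le(B+1)\gamma$. So $\tilde h\in\mathcal C_2(2B)$ for small $\gamma$.

Let $\Delta_h=h(\mu)-m_h=\int_{\mu-\beta_h}^\mu h'$. Both $\tilde h$ and $h-\tilde h$ are concave, so Jensen's inequality gives $0\le\Delta_{\tilde h}\le\Delta_h$. Wherever $\beta_{\tilde h}>\beta_h$,
$$\Delta_h\ge\Delta_{\tilde h}\ge\Delta_h-(B+1)\gamma\beta_h+\frac{\beta_{\tilde h}-\beta_h}{2B}.$$
Hence $0\le\beta_{\tilde h}\le(1+C\gamma)\beta_h$ everywhere. The second term of (6) also grows by a factor of at most $1+C\gamma$. For small fixed $\gamma$ and all small $r$, we get $R(\tilde h,P)\le(1+\varepsilon)R(h,P)$. Adding the identity makes the menu $\varepsilon$-competitive. □

### Theorem 3(ii)

**Step 1: the laws.** Fix a smooth concave transform $f$ with $f'>0$ and $G[f]<G^\star_\cap+\varepsilon/2$. We will choose a small $\alpha$ and then a large $\Lambda\ge1$. Put $M=\lfloor(\Lambda r)^{-1/4}/6\rfloor$ and $w=1/(6M)$, so that $\Lambda r\le w^4\le2\Lambda r$ for small $r$.

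Divide $[0,1]$ into $M$ blocks, each consisting of two halves of three cells of width $w$. Independently in each block, choose one half uniformly at random to be *quiet*, and call the other *loud*. On $[w,1-w]$, let $\omega=\alpha$ on loud halves and $\omega=\alpha/\Lambda$ on quiet halves. Let $\omega=0$ elsewhere.

The law $P$ has a noisy part, in which $X=t$ has sub-probability density $\omega$ and $Y=t\pm w$ with equal probabilities. On a separate copy of $[0,1]$ it has a deterministic part $X=Y$, with sub-probability density
$$q(y)-\tfrac12\big(\omega(y-w)+\omega(y+w)\big)\ge q(y)-\alpha .$$
Take $\alpha\le\varepsilon\min q/2$. Then the marginal is $q$, Lemma 1 applies, and $v\le w^2=O(\sqrt r)$.

Define $D_h(t)=(h(t+w)-2h(t)+h(t-w))/w^2$ on $[w,1-w]$, and $D_h=0$ elsewhere. On the noisy part, $m_h(t)=h(t)+w^2D_h(t)/2$.

**Step 2: a good concave transform.** In each block, move the whole mass of $-f''$ into the middle cell of the quiet half, spreading it by a fixed smooth bump rescaled to that cell. Call the result $-\varphi''$, and set $\varphi(0)=0$ and $\varphi(1)=1$.

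Then $|\varphi''|\le C$. The function $\varphi'-f'$ takes one value at all block boundaries, varies by $O(w)$ within blocks, and has integral zero. Hence $\|\varphi'-f'\|_\infty\le Cw$. So $\varphi\in\mathcal C_2(B)$ for small $r$, with $B$ depending only on $f$.

If $t$ is in a loud half, $\varphi$ is affine on $[t-w,t+w]$ and $D_\varphi(t)=0$. Therefore
$$\mathbb E\big(m_\varphi-\varphi(\mu)\big)^2\le(\alpha/\Lambda)B^2w^4/4\le\alpha B^2r .$$
Lemma 2 with $\delta=\alpha$ gives $\sqrt{R(\varphi,P)/r}\le B^2\sqrt\alpha+\sqrt{G[f]+C_f\alpha}$ for small $r$. Fix $\alpha$, independently of $\Lambda$, so that $R(\varphi,P)\le(G^\star_\cap+\varepsilon)r$.

**Step 3: a fixed transform rarely wins.** Suppose $h\in\mathcal H_1(B')$ has $R(h,P)<(1-\varepsilon)r$. Its bias at a noisy $t$ has magnitude at least $w^2|D_h(t)|/(2B')$. With probability $1/2$ the learning error has the same sign as the bias, and $h^{-1}$ is monotone. Thus $R(h,P)\ge w^4\int\omega D_h^2/(8B'^2)$. With $C_2=8B'^2/\alpha$, this gives
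$$\int D_h^2\le C_2,\qquad\int_{\rm loud}D_h^2\le C_2/\Lambda.\tag{7}$$

On $[w,1-w]$, the convolution of $h$ with the kernel $(w-|y|)_+/w^2$ has second derivative $D_h$ and is within $B'w$ of $h$. So on $[0,1]$, $h$ is uniformly within $\int|D_h|+3B'w$ of an affine function. Normalizing $h$ multiplies this distance by at most $B'$. For small $r$, Lemma 1 forces
$$\int|D_h|\ge\eta:=\eta_0/(2B').\tag{8}$$

Inequality (8) and the first inequality in (7) do not involve the random choices. A transform that violates either one never wins, so assume both hold. Let $d_j$ be the integral of $|D_h|$ over block $j$. Then $\sum_j d_j\ge\eta$, and Cauchy–Schwarz gives $\sum_j d_j^2\le C_2/M$.

The variable $V=\int_{\rm loud}|D_h|$ is a sum of independent terms, the $j$th lying in $[0,d_j]$ with mean $d_j/2$. Choose $\Lambda=\max(1,16C_2/\eta^2)$. By (7), winning requires $V\le\eta/4\le\mathbb EV-\eta/4$. By Hoeffding's inequality, this has probability at most $\exp(-\eta^2M/(8C_2))$.

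Since $M$ is of order $r^{-1/4}$, a union bound shows that for small $c$ some choice of quiet halves defeats every member of $\mathcal M$. □
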